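# The Optimal Approximation Ratio for Weakly Modular Functions: Polynomial-time Guarantees, Tractability, and Tight Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ out of $d$ elements to maximize a monotone function with submodularity ratio $\gamma$ and supermodularity ratio $\beta$. Sakaue proved that the factor $1-1/e$ cannot be improved when $\gamma=1$ and $\beta\approx1/2$ hold on sets of size at most $k$, and left open what is possible when the ratios hold on the whole domain. For every $(\gamma,\beta)$, we show that the optimal ratio of fixed-parameter algorithms in that setting is
$$\rho=\max\{\gamma\beta,\ 1-e^{-\gamma}+\gamma\beta(\gamma-1+e^{-\gamma})\}.$$
The ratio $\rho-\epsilon$ is attainable with $(1/\epsilon)^{O(k)}d$ queries, whereas $\rho+\epsilon$ requires $(d/k)^{\Omega(k)}$ queries. The lower bound contains Sakaue's theorem as a special case. We also give a polynomial-time algorithm whose advantage over $1-e^{-\gamma}$ is optimal within a factor $1+O(\gamma)$.

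## 1 INTRODUCTION

Let $F:2^{[d]}\to\mathbb R$ be monotone with $F(\emptyset)=0$, accessed through a value oracle, and let $k\le d$. The problem is
$$\text{maximize } F(S)\quad\text{subject to } |S|\le k. \tag{1}$$
The function is *weakly modular* if its submodularity ratio (SBR) $\gamma$ and its supermodularity ratio (SPR) $\beta$ are bounded from below. Such functions arise in sparse estimation, production planning, and coverage problems, often with curvature equal to one (Sakaue, 2020).

The greedy algorithm has ratio $1-e^{-\gamma}$ (Das and Kempe, 2018), and it is natural to ask how much a bound on SPR adds. The hardness theorem of Sakaue (2020, Theorem 4) says that it adds nothing if $\gamma=1$, $\beta=1/2-o(1)$, and both ratios are measured on sets of size at most $k$. That paper leaves open the case of ratios measured on the whole domain. It also gives a fixed-parameter tractable (FPT) algorithm with additive error $\epsilon$. Its running time depends on $(F([d])-\mathrm{OPT})/\epsilon$, which can grow with $d$.

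### 1.1 Our Contribution

Throughout, we write
$$a=1-e^{-\gamma},\qquad b=\gamma\beta,\qquad \rho_0=a+b(\gamma-a),\qquad \rho=\max\{b,\rho_0\}.$$
Our main result, Theorems 2 and 3 together, identifies $\rho$ as the exact threshold for FPT algorithms.

**Hardness for All Parameters.** Exceeding $\rho$ by a constant takes $(d/k)^{\Omega(k)}$ queries, even with randomization (Theorem 3). The hard functions have SBR at least $\gamma$ and SPR at least $\beta$ on the whole domain. They also have SPR at least $1/(1+\gamma)$ on sets of size at most $k$. The single case $(\gamma,\beta)=(1,0)$ therefore implies Sakaue's hardness theorem.

**A Matching FPT Algorithm.** The ratio $\rho-\epsilon$ is attainable with $O((40/\epsilon^3)^kk^2d)$ queries (Theorem 2). This bound is independent of $\gamma$, $\beta$, and $F([d])$. For example, at $(\gamma,\beta)=(1,1/2)$ the threshold is $1-1/(2e)\approx0.816$.

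**Polynomial-time Guarantees.** Let $\rho_{\rm poly}$ be the supremum of the ratios attainable in randomized polynomial time. Theorems 1 and 3 give
$$\frac{\rho-a}{1+54\gamma}\ \le\ \rho_{\rm poly}-a\ \le\ \rho-a. \tag{2}$$
This determines the best advantage over the greedy ratio within a universal constant, and asymptotically exactly as $\gamma\to0$.

If $\beta\ge a/(\gamma(1-\gamma+a))$, then $\rho_{\rm poly}=\rho=\gamma\beta$, and choosing the $k$ best singletons is optimal. This is a nontrivial interval of $\beta$ for every $\gamma<1$; for $\gamma=1/2$ it includes all $\beta\ge0.881$. Outside this region we do not determine $\rho_{\rm poly}$ exactly.

### 1.2 Notation and Definitions

Write $F(S\mid L)=F(S\cup L)-F(L)$ and $t_+=\max\{t,0\}$. For a vector $p$, let $p(S)=\sum_{j\in S}p_j$. In the analysis of algorithms, $O$ is an optimal solution with $|O|=k$.

**SBR and SPR.** The class $\mathcal W(\gamma,\beta)$ consists of the monotone normalized functions such that, for all $L,S\subseteq[d]$,
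$$\gamma F(S\mid L)\le\sum_{j\in S}F(j\mid L),\qquad \beta\sum_{j\in S}F(j\mid L)\le F(S\mid L). \tag{3}$$
It suffices to check disjoint $L$ and $S$. We write $\beta_{d,k}$ for the largest $\beta\le1$ for which the second inequality holds for all $L$ and all $|S|\le k$. Sakaue's $\beta_k$ also restricts $|L|\le k$, so $\beta_k\ge\beta_{d,k}$. Our algorithms receive $\gamma,\beta\in(0,1]$ as input.

### 1.3 Related Work

SBR is due to Das and Kempe (2018), and SPR to Bogunovic et al. (2018). Nemhauser and Wolsey (1978) introduced lower bounds in which a hidden set is invisible to queries that meet it in few elements. Harshaw et al. (2019) used this method to show that $1-e^{-\gamma}$ is optimal when only SBR is bounded. Sakaue (2020) uses it, and so do we.

Curvature at most $1-\beta$ implies SPR at least $\beta$, but the converse fails. Bian et al. (2017) analyze the greedy algorithm under curvature and SBR. For submodular functions of curvature $c$, Sviridenko et al. (2017) prove that $1-c/e$ is optimal. Their lower bound already gives the value $\rho$ at $\gamma=1$ against polynomially many queries, and our instance for that case follows their idea of adding a modular term.

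Pedramfar and Aggarwal (2026) determine the optimal ratio under elementwise bounds on how much a marginal gain can rise and fall. Their hard functions, like ours, continue an exponential profile linearly until only the size of a query matters. Their class is a subclass of $\mathcal W(\gamma,\beta)$, with threshold at least $a+\beta(\gamma-a)$. Their bounds thus do not determine $\rho$.

Neagu et al. (2026) analyze batch greedy algorithms using both ratios together with curvatures. They also show that the standard greedy algorithm can attain only $1-(1-1/k)^k$ on $\mathcal W(1,1/2)$. Filmus et al. (2024) study improvements over $1-1/e$ when $k/d$ is constant.

Our algorithms borrow several ideas:

- Time-dependent weights come from Feldman (2021) and Harshaw et al. (2019).
- Random selection from a list of top elements comes from Buchbinder et al. (2014).
- Tracking the union and the intersection with an optimal set goes back to Conforti and Cornuéjols (1984).
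- Sampling in proportion to gain in order to hit an optimal element comes from Skowron (2017).

Rubinstein and Zhao (2022) and Nematollahi et al. (2025) give FPT approximations for other submodular problems.

## 2 GREEDY ALGORITHMS WITH MIXED SCORES

There are two baselines. The greedy algorithm has ratio $a$. The *single-stage algorithm* returns the set $S$ of the $k$ best singletons and has ratio $b$ (Sakaue, 2020), because
$$F(S)\ge\beta\sum_{j\in S}F(j)\ge\beta\sum_{j\in O}F(j)\ge bF(O).$$

To do better, we make $F(O\cup S)$ grow along with $F(S)$. SPR gives no such control for an individual element, but it does for a well-spread distribution.

**Lemma 1.** *Let $F\in\mathcal W(\gamma,\beta)$, $P\subseteq Q$, and $p\in[0,\sigma]^d$. Then*
$$\sum_jp_jF(j\mid Q)\ge b\sum_jp_jF(j\mid P)-\gamma\sigma F(Q\mid P).$$

This suggests mixing the current gain of an element with its gain at a base set $P$. Fix $P$, a horizon $n\ge1$, and $\nu\in[0,1]$. Put $\alpha_i=(1-\gamma/n)^{n-i}$, so that $\alpha_n=1$. At step $i$, with current set $S\supseteq P$, define the *scores* and the potential by
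$$s_j=\alpha_iF(j\mid S)+(1-\alpha_i)\nu bF(j\mid P), \tag{4}$$
$$\Phi_i(S)=\alpha_iF(S\mid P)+(1-\alpha_i)F(O\cup S\mid P).$$
By SBR,
$$N:=\gamma\alpha_iF(O\mid S)+\gamma(1-\alpha_i)\nu bF(O\mid P)\le s(O). \tag{5}$$

**Lemma 2.** *Let $p\ge0$ with $p([d])\le1$. Let $S'=S\cup\{j\}$ with probability $p_j$, and $S'=S$ with the remaining probability. For every $\sigma>0$,*
$$\begin{aligned}\mathbb E\,\Phi_i(S')\ge{}&(1-\nu\gamma\sigma)\Phi_{i-1}(S)+\langle p,s\rangle-\frac Nn\\&+(1-\alpha_i)\nu b\Big[\frac\gamma nF(O\mid P)-\sum_j(p_j-\sigma)_+F(j\mid P)\Big].\end{aligned}$$

Our polynomial-time algorithm spreads its choices by quadratic regularization. It takes an estimate $v$ of $F(O)$.

> **Algorithm 1.** Replace $F$ by $F/v$. Set $n=k$, $\nu=1/(1+27\gamma)$, $\mu=\gamma/(3k)$, and $c_i=\frac\gamma6(1-i/k)$.
>
> 1. Start with $P=\emptyset$. While $|P|<k$ and some $j$ has $F(j\mid P)>3\gamma/k$, add $j$ to $P$. Set $S=P$.
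> 2. For $i=|P|+1,\dots,k$, compute the scores (4). Choose $p\ge0$ with $p([d])\le1$ to maximize $\sum_jp_j(s_j-\mu)-\frac{c_i}2\|p\|_2^2$. Add $j$ to $S$ with probability $p_j$, and add nothing with the remaining probability.
> 3. Extend $S$ greedily to size $k$.

**Theorem 1.** *Let $F\in\mathcal W(\gamma,\beta)$ and $\epsilon,\delta\in(0,1/2)$. Repeating Algorithm 1 over a grid of estimates gives, with probability at least $1-\delta$, a feasible set $S$ with*
$$F(S)\ge\Big(a+\frac{b(\gamma-a)}{1+54\gamma}-\epsilon\Big)F(O).$$
*This takes polynomial time and $O(kd\,\epsilon^{-2}\log(2/\gamma)\log(1/\delta))$ queries.*

The proofs are in Appendix A. Theorem 1 and the single-stage algorithm together give the left inequality of (2).

## 3 THEORETICAL PROPERTIES

We first attain $\rho$ in FPT time and then show that it cannot be exceeded.

### 3.1 Fixed-parameter Tractability

Uniform sampling from a long list of top-scoring elements works well unless optimal elements carry a noticeable share of the list's score. In that case we can sample an optimal element and restart from it.

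Let $D=\lceil4/\epsilon\rceil$. If necessary, pad the ground set to size $Dk$ with elements whose gains are always zero. This preserves (3) and needs no extra queries.

> **Algorithm 2.** Execute the procedure below $T$ times. Return the best of the recorded sets, the greedy solution, and the single-stage solution.
>
> Start with $P=\emptyset$. While $|P|<k$:
>
> 1. Set $n=k-|P|$, $\nu=1$, and $S=P$.
> 2. For $i=1,\dots,n$, let $U_i$ be the $Dn$ elements with the highest scores (4), and add a uniformly random element of $U_i$ to $S$. Record the final $S$.
> 3. Draw $i\in[n]$ uniformly. Draw $j\in U_i$ in proportion to its score at step $i$, or take any $j\notin P$ if these scores all vanish. Add $j$ to $P$.
>
> Finally, record $P$.

**Theorem 2.** *Let $F\in\mathcal W(\gamma,\beta)$, $\epsilon,\delta\in(0,1/2)$, and $T=\lceil(40/\epsilon^3)^k\ln(1/\delta)\rceil$. Algorithm 2 makes $O(Tk^2d)$ queries. With probability at least $1-\delta$, it returns a feasible set of value at least $(\rho-\epsilon)F(O)$.*

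The proof is in Appendix B.

### 3.2 Hardness Result

**Theorem 3.** *Let $\gamma\in(0,1]$, $\beta\in[0,1]$, and $\epsilon>0$. There are constants $c,C>0$ such that, for all $k\ge C$ and $d\ge Ck$, some distribution over functions on $[d]$ has the following properties.*

1. *Every function in its support lies in $\mathcal W(\gamma,\beta)$ and has $\beta_{d,k}\ge1/(1+\gamma)$.*
2. *Every randomized algorithm making at most $(d/k)^{ck}$ queries finds a $(\rho+\epsilon)$-approximate solution of (1) with probability at most $(d/k)^{-ck}$.*

Fixing a large $k$ and letting $d$ grow rules out $\psi(k)d^{o(k)}$ queries for any function $\psi$. Moreover, $\rho<1$ unless $\gamma=\beta=1$. Hence the dependence on $F([d])-\mathrm{OPT}$ in Sakaue's FPT theorem cannot be removed.

*Proof sketch.* The value of a set depends on its amount $m$ of hidden elements and its amount $x$ of other elements, both in units of $k$. The first $\eta k$ hidden elements count as ordinary ones, so an algorithm sees only the profile $g(x)$ at $m=0$.

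We choose $g$ so that $g(1)=\rho$ and SBR is tight for adding the hidden set. The main difficulty is to interpolate between $m=0$ and $m=1$ while keeping SPR in every direction. We do this by passing from the shape $(1-m)^\gamma$ to a flatter shape $(1-m)^\theta$ as $x$ grows. We then slowly remove the dependence on the hidden set, so that large queries are also uninformative. Appendix C gives the full proof.

## 4 CONCLUSION

For every pair of whole-domain ratios, $\rho$ is the optimal approximation ratio of FPT algorithms, and it remains optimal with $d^{o(k)}$ queries. The polynomial-time threshold equals $\rho$ when $\rho=\gamma\beta$. Elsewhere it satisfies (2), and finding its exact value for all $(\gamma,\beta)$ is a natural next question.

# Appendices

## A Greedy Algorithms with Mixed Scores

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For any $U$, monotonicity and (3) give
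$$\sum_{j\in U}F(j\mid Q)\ge\gamma F(U\mid Q)\ge\gamma F(U\mid P)-\gamma F(Q\mid P)\ge b\sum_{j\in U}F(j\mid P)-\gamma F(Q\mid P).$$
Take $U=\{j:p_j>t\}$ and integrate over $t\in[0,\sigma]$. ∎

*Proof of Lemma 2.* Since $\alpha_i-\alpha_{i-1}=\gamma\alpha_i/n$,
$$\mathbb E\,\Phi_i(S')-\Phi_{i-1}(S)=\alpha_i\sum_jp_jF(j\mid S)+(1-\alpha_i)\sum_jp_jF(j\mid O\cup S)-\frac{\gamma\alpha_i}nF(O\mid S).$$
In the second sum, use $p_j\ge\nu\min\{p_j,\sigma\}$ and apply Lemma 1 with $Q=O\cup S$. The claim follows from $\min\{p_j,\sigma\}=p_j-(p_j-\sigma)_+$ and $(1-\alpha_i)F(O\cup S\mid P)\le\Phi_{i-1}(S)$. ∎

For $0\le t\le n$ we have $\sum_{i>t}\gamma\alpha_i/n=1-\alpha_t\ge a-\gamma t/n$. Consequently,
$$1-\alpha_t+\frac{\nu b\gamma}n\sum_{i=t+1}^n(1-\alpha_i)=(1-\nu b)(1-\alpha_t)+\nu b\gamma\Big(1-\frac tn\Big)\ge a+\nu b(\gamma-a)-\frac{\gamma t}n. \tag{6}$$

### A.2 Proof of Theorem 1

We may assume $F(O)>0$. If $v_0$ is the greedy value, then $v_0\le F(O)\le v_0/a\le2v_0/\gamma$. A geometric grid of size $O(\epsilon^{-1}\log(2/\gamma))$ therefore contains an estimate for which, after scaling, $1\le F(O)\le1+\epsilon/2$. Fix this estimate.

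Let $P$ be the result of Step 1, and put $t=|P|$ and $V=F(O\mid P)$. Then $F(P)\ge3\gamma t/k$. If Step 2 is nonempty, then $F(j\mid P)\le3\gamma/k$ for all $j$. Define
$$R=a+\nu b(\gamma-a),\qquad \sigma=\frac{9\gamma\nu b}{2k},\qquad \xi=k\nu\gamma\sigma=\tfrac92\gamma^2\nu^2b,\qquad R'=(1-\xi)R.$$
Since $\nu b\le\nu\gamma\le1/27$, we have $\xi<1$ and $R\le\min\{\gamma,2/3\}$.

**One step.** Let $S_i$ be the set after iteration $i$, with $S_t=P$. Define
$$\Psi_i=\Phi_i(S_i)+\mu(i-|S_i|)+\frac{c_i}k|O\cap S_i|.$$
Condition on $S=S_{i-1}$. The optimality conditions for $p$ give a number $\tau\ge\mu$ such that $s_j\le\tau+c_ip_j$, with equality if $p_j>0$. Moreover, $\tau=\mu$ if $p([d])<1$.

An element $j\in S$ has $s_j\le3\nu b\gamma/k\le\mu/2$, so $p_j=0$ and $s_j\le\tau-\mu/2$. It follows that
$$\langle p,s\rangle+\mu(1-p([d]))=\tau+c_i\|p\|_2^2,\qquad s(O)\le k\tau+c_ip(O)-\frac\mu2|O\cap S|.$$

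The second term of $\Psi$ changes by $\mu(1-p([d]))$ in expectation. As $c_{i-1}-c_i=\mu/2$, the third term changes in expectation by
$$\frac1k\Big(c_ip(O)-\frac\mu2|O\cap S|\Big)\ge\frac{s(O)}k-\tau\ge\frac Nk-\tau.$$
These two changes and the term $\langle p,s\rangle-N/k$ of Lemma 2 add up to at least $c_i\|p\|_2^2$.

On the other hand, $(p_j-\sigma)_+\le p_j^2/(4\sigma)$ and $1-\alpha_i\le6c_i$. Hence
$$(1-\alpha_i)\nu b\sum_j(p_j-\sigma)_+F(j\mid P)\le6c_i\nu b\cdot\frac{3\gamma}k\cdot\frac{\|p\|_2^2}{4\sigma}=c_i\|p\|_2^2.$$
Lemma 2 now gives
$$\mathbb E\Psi_i\ge(1-\xi/k)\,\mathbb E\Psi_{i-1}+(1-\alpha_i)\nu b\gamma V/k.$$

**All steps.** Let $Y=F(S_k)+\mu(k-|S_k|)=F(P)+\Psi_k$. We claim that $\mathbb EY\ge R'$, which is clear if $F(P)\ge1$. Otherwise, unroll the recursion from $\Psi_t\ge(1-\alpha_t)V$. Using $V\ge1-F(P)$ and then (6),
$$\mathbb EY\ge F(P)+(1-F(P))R'-\frac{\gamma t}k\ge R'+\frac{F(P)}3-\frac{\gamma t}k\ge R'.$$
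Since $0\le Y\le2$, we have $Y\ge R'-\epsilon/2$ with probability at least $\epsilon/4$.

While $F(S)\le2/3$, SBR shows that a greedy step gains at least $\gamma(1-F(S))/k\ge\mu$. The output thus has value at least $\min\{2/3,Y\}$. So $O(\epsilon^{-1}\log(1/\delta))$ repetitions give ratio $R'-\epsilon$ with probability at least $1-\delta$.

Finally, $R\le\gamma$ and $\gamma^2\le3(\gamma-a)$ imply
$$R'-a\ge b(\gamma-a)\,\nu\big(1-\tfrac{27}2\gamma\nu\big)=b(\gamma-a)\frac{1+13.5\gamma}{(1+27\gamma)^2}\ge\frac{b(\gamma-a)}{1+54\gamma}.$$
Each run uses $O(kd)$ queries, and each $p$ is found by sorting the scores. ∎

## B Fixed-parameter Tractability

*Proof of Theorem 2.* The single-stage solution has ratio $b$, so it suffices to attain $\rho_0-\epsilon$. The greedy solution does so if $\beta<\epsilon$. Assume $\beta\ge\epsilon$, and put $\kappa=\beta\epsilon/(8D)\ge\epsilon^3/40$.

Consider a pass of the while loop with $P\subsetneq O$, and let $V=F(O\mid P)$. We show that at least one of the following holds.

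- **(A)** Step 3 picks an element of $O\setminus P$ with probability at least $\kappa$.
- **(B)** The recorded set has value at least $(\rho_0-\epsilon)F(O)$ with probability at least $\kappa$.

If $V=0$, then (B) holds, so let $V>0$. At step $i$, let $\bar s$ be the average score in $U_i$. Let $\pi_i=s(O\cap U_i)/s(U_i)$, with $0/0=0$. Elements of $P$ have score zero, and elements outside $U_i$ have score at most $\bar s$. By (5), $N\le s(O)\le n\bar s(1+D\pi_i)$, and therefore
$$\bar s\ge(1-D\pi_i)N/n.$$

The current set $S$ is feasible, so $F(S\mid P)\le V$. Hence
$$\gamma F(O\mid S)\le\gamma F(O\cup S\mid P)\le\sum_{j\in O}F(j\mid P)+\sum_{j\in S}F(j\mid P)\le2V/\beta,$$
which gives $N\le2V/\beta$. Apply Lemma 2 with $p$ uniform on $U_i$ and $\sigma=1/(Dn)$:
$$\mathbb E\Phi_i\ge\Big(1-\frac1{Dn}\Big)\mathbb E\Phi_{i-1}+(1-\alpha_i)\frac{b\gamma V}n-\frac{2DV}{\beta n}\mathbb E\pi_i.$$
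Here $\Phi_0=(1-\alpha_0)V$, and $\Phi_n=F(S\mid P)$ for the recorded set $S$. Put $\bar\pi=\frac1n\sum_i\mathbb E\pi_i$. Unrolling and using (6),
$$\mathbb EF(S\mid P)\ge\Big(\rho_0-\frac1D-\frac{2D\bar\pi}\beta\Big)V.$$

Step 3 hits $O\setminus P$ with probability at least $\bar\pi$. If (A) fails, then $\bar\pi<\kappa$, and so $\mathbb EF(S\mid P)\ge(\rho_0-\epsilon/2)V$. Since $0\le F(S\mid P)\le V$, with probability at least $\epsilon/2\ge\kappa$ we have
$$F(S)\ge F(P)+(\rho_0-\epsilon)V\ge(\rho_0-\epsilon)F(O).$$
This is (B).

If $P=O$, the procedure records $O$. By induction on $|O\setminus P|$, one execution records a set of the required value with probability at least $\kappa^k$. All $T$ executions fail with probability at most $e^{-T\kappa^k}\le\delta$. Each execution makes $O(k^2d)$ queries. ∎

## C Hardness

### C.1 Reduction to a Hidden Set

For a constant $\eta\in(0,1/2)$, let $r=\lceil\eta k\rceil$. Given $O\subseteq[d]$ of size $k$, define
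$$I(S)=(|S\cap O|-r)_+,\qquad J(S)=|S|-I(S).$$
Both are nondecreasing in $S$, and $I(S)\le(1-\eta)k$.

For suitable constants $\eta$ and $C_0\ge1$ and all large $k$, we construct functions $F_O$ with the following properties. The function $\phi$ does not depend on $O$.

- **Property 1.** $F_O\in\mathcal W(\gamma,\beta)$ and $\beta_{d,k}\ge1/(1+\gamma)$.
- **Property 2.** $F_O(S)=\phi(|S|)$ whenever $|S\cap O|\le r$ or $|S|\ge C_0k$.
- **Property 3.** $\phi(n)<(\rho+\epsilon)F_O(O)$ for all $n\le k$.

These properties imply Theorem 3. Choose $O$ uniformly, and suppose $d/k\ge4^{1/\eta}C_0^2$. A fixed set $S$ with $|S|\le C_0k$ satisfies
$$\Pr[|S\cap O|>r]\le\binom kr\Big(\frac{C_0k}d\Big)^r\le2^k\Big(\frac{C_0k}d\Big)^{\eta k}\le\Big(\frac kd\Big)^{\eta k/2}.$$

Fix the algorithm's random bits, and answer each query $S$ by $\phi(|S|)$. The resulting queries and output do not depend on $O$. Unless one of these sets has size at most $C_0k$ and meets $O$ in more than $r$ elements, the run on $F_O$ is identical, and it fails by Property 3. With $c=\eta/5$ and $k$ large, the success probability is at most
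$$\big((d/k)^{ck}+1\big)(k/d)^{\eta k/2}\le(d/k)^{-ck}.$$

Since $\rho$ is continuous in $\beta$, the case $\beta=0$ follows from small positive $\beta$. We assume $\beta>0$ from now on.

### C.2 The Boundary Cases

**Case $\beta=1$.** Here $\rho=\gamma$. Let
$$F_O(S)=|S|-(1-\gamma)\min\{k,J(S)\}.$$
The function $\min\{k,J\}$ is the rank function of a truncated partition matroid. So $F_O$ is supermodular with marginal gains in $\{\gamma,1\}$, which gives Property 1. Property 2 holds with $C_0=2$. Property 3 holds for small $\eta$, because $\phi(k)=\gamma k$ and $F_O(O)\ge k-r$.

**Case $\gamma=1$, $\beta<1$.** Here $\rho=1-(1-\beta)/e$. Let
$$u(S)=\Big(1-\frac{I(S)}k\Big)\Big(1-\frac1k\Big)^{J(S)},\qquad F_O(S)=\frac{\beta|S|}k+(1-\beta)\Big(1-\max\Big\{u(S),\frac{\beta\eta}4\Big\}\Big).$$
Adding a new element to $L$ decreases $u$ by $(1-1/k)^{J(L)}/k$ if the element is in $O$, and by $u(L)/k$ otherwise. Thus $1-u$ and its truncation are monotone and submodular. All marginal gains of $F_O$ lie in $[\beta/k,1/k]$, so $F_O\in\mathcal W(1,\beta)$.

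To bound $\beta_{d,k}$, take disjoint $L,S$ with $|S|\le k$.

- Suppose $u(L\cup S)<\beta\eta/4$. Since $(1-1/k)^k\ge1/4$, we get $(1-1/k)^{J(L)}<\beta$. All gains at $L$ are then at most $2\beta/k$, while $F_O(S\mid L)\ge\beta|S|/k$.
- Otherwise the truncation is inactive. Put $\zeta=\frac{I(L\cup S)-I(L)}{k-I(L)}$ and $y=\frac{J(L\cup S)-J(L)}k\le1$. The individual decreases of $u$ sum to $u(L)(\zeta+y)$. The joint decrease is at least $u(L)\big(1-\frac{1-\zeta}{1+y}\big)=u(L)\frac{\zeta+y}{1+y}$.

In both cases the ratio is at least $1/2$, so Property 1 holds. The truncation gives Property 2. Property 3 holds for small $\eta$, because $\phi(k)\to\rho$ and $F_O(O)\ge1-r/k$.

### C.3 A Function of Two Variables

Now let $\gamma,\beta\in(0,1)$. Since $\rho_0\le\rho<\gamma$, there is $\lambda\in[b,1)$ with $\rho=a+\lambda(\gamma-a)$. Put
$$w(x)=(1-\lambda)(1-e^{-\gamma x}),\qquad g(x)=w(x)+\lambda\gamma x.$$
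Then $g'=\gamma(1-w)$ and $g(1)=\rho$. We define $X\ge1$ according to two cases.

- **Case I: $w(1)\le1-\beta$.** Then $g'>b$ on $[0,1)$, so $\rho>b$ and $\lambda=b<\beta$. Thus $w$ eventually exceeds $1-\beta$. Define $X$ by $w(X)=1-\beta$.
- **Case II: $w(1)>1-\beta$.** Set $X=1$.

In both cases $g(X)\ge bX$. By concavity, $g(y)\ge by$ on $[0,X]$.

Let $\omega=w(X)$ and $\theta=b/(1-\omega)$. Since $1-\beta\le\omega<1-b$, we have $\gamma\le\theta<1$. For $m\in[0,1]$, put
$$E_0(m)=(1-m)^\gamma,\qquad E_1(m)=(1-\omega)(1-m)^\theta,\qquad q=(E_0-E_1)/\omega.$$
We have $-E_1'(m)=b(1-m)^{\theta-1}\le-\beta E_0'(m)$. So $q$ decreases from $1$ to $0$, and
$$1-q(m)\ge\frac{1-\beta}\omega\,(1-E_0(m)). \tag{7}$$

With $\tau(x)=w(x)/\omega$, define for $x\le X$
$$\begin{aligned}f(m,x)&=1-E_0(m)+\lambda\gamma x+w(x)q(m)\\&=1+\lambda\gamma x-(1-\tau(x))E_0(m)-\tau(x)E_1(m).\end{aligned} \tag{8}$$
For $x\ge X$, define $f(m,x)=f(m,X)+b(x-X)$.

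Subscripts $m$ and $x$ denote right partial derivatives. The function $f$ is increasing in both variables and convex in $m$. For $x<X$ it is concave in $x$, with $\gamma b\le f_x\le\gamma$. For $x\le X$ we have $f(0,x)=g(x)$ and $f(1,x)-f(0,x)=1-w(x)$.

**Lemma 3.** *In Case II,*
$$\omega\le2(1-\beta),\qquad \frac{\omega}{(1-\omega)(1-b-\omega)}\le\frac52\gamma,\qquad \beta>\frac1{1+\gamma}.$$

*Proof.* The inequality $e^{-\gamma}\ge(2-\gamma)/(2+\gamma)$ is equivalent to $\gamma a\le2(\gamma-a)$. Since $\omega=(1-\lambda)a$ and $\rho\ge b$,
$$\gamma\omega\le2(1-\lambda)(\gamma-a)=2(\gamma-\rho)\le2\gamma(1-\beta).$$

Next, $\omega\le(1-b)a$ gives $\frac\omega{1-b-\omega}\le e^\gamma-1\le1.72\gamma$. Also, $\theta\ge\gamma$ means $1-b-\omega\le(1-\gamma)(1-\omega)$. Therefore
$$\frac\omega{1-\omega}\le(1-\gamma)(e^\gamma-1)\le\min\{0.43,\gamma\}.$$
The second claim follows from $1.72\cdot1.43<5/2$. The third follows from $\beta>1-\omega\ge1/(1+\gamma)$. ∎

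**Lemma 4.** *Let $0\le m\le m'<1$ and $0\le x\le x'$. Put $\Lambda=(m'-m)f_m(m,x)+(x'-x)f_x(m,x)$. Then*
$$f(m',x')-f(m,x)\ge\beta\Lambda. \tag{9}$$
*If $x'-x\le1$, the same inequality holds with $\beta$ replaced by a constant $\beta^\circ\in(\frac1{1+\gamma},1]$ depending only on $\gamma$ and $\beta$.*

*Proof.* If $x\ge X$, convexity in $m$ gives the inequality with factor $1$. Let $x<X$. Since $\beta f_x\le b$, increasing $x'$ beyond $X$ preserves (9). For $x'\in[x,X]$, the difference between the two sides of (9) is concave in $x'$ and nonnegative at $x'=x$. It therefore suffices to prove (9) for $x'=X$.

**Movement in $x$.** The function $g'$ is log-convex, so $g'(x+t)\ge g'(x)g'(t)/\gamma$. Integrating,
$$g(X)-g(x)\ge g'(x)g(X-x)/\gamma\ge\beta(X-x)g'(x).$$
On $[0,X]$, the function $f(m,x)$ equals $q(m)g(x)+(1-q(m))\lambda\gamma x$ plus a term independent of $x$. Hence
$$f(m,X)-f(m,x)-\beta(X-x)f_x(m,x)\ge K(X-x), \tag{10}$$
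where $K=(1-q(m))(1-\beta)\lambda\gamma\ge0$.

**Movement in $m$.** Let $\ell_i=-(m'-m)E_i'(m)$ for $i=0,1$, and let $A=E_1(m)-E_1(m')$. Concavity of $E_1$ gives $A\ge\ell_1$. With $\tau=\tau(x)$,
$$f(m',X)-f(m,X)-\beta(m'-m)f_m(m,x)=A-\beta\big((1-\tau)\ell_0+\tau\ell_1\big)\ge(1-\tau)(A-\beta\ell_0). \tag{11}$$
In Case I we have $E_1=\beta E_0$, so $A\ge\beta\ell_0$. Adding (10) and (11) proves (9).

In Case II we have $X=1$, and concavity of $\tau$ gives $1-\tau\le1-x$. It remains to show that $\beta\ell_0-A\le K$. Substitute $1-m=e^{-u}$ and $1-t=e^{-u-z}$, and use $1-e^{-s}\le s_+$:
$$\begin{aligned}\beta\ell_0-A&=b\int_m^{m'}\big[(1-m)^{\gamma-1}-(1-t)^{\theta-1}\big]\,dt\\&\le be^{-\gamma u}\int_0^\infty\big((\theta-\gamma)u-(1-\theta)z\big)_+\,dz\\&=\frac{b\,(\omega-(1-\beta))^2}{2(1-\omega)(1-b-\omega)}\,(\gamma u)^2e^{-\gamma u}.\end{aligned}$$
For $v\ge0$, the AM–GM inequality gives $e^v-1\ge v+v^2/2+v^3/6\ge\frac54v^2$. Thus $(\gamma u)^2e^{-\gamma u}\le\frac45(1-E_0(m))$. By Lemma 3, (7), and $\lambda\ge b$,
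$$\beta\ell_0-A\le\frac{b\gamma(1-\beta)^2}\omega(1-E_0(m))\le K.$$
This proves (9).

**Short increments.** In Case II, take $\beta^\circ=\beta$ and use Lemma 3. In Case I we have $q=E_0$, so formula (8), extended to all $x\ge0$, reads
$$f^0(m,x)=(1-\lambda)\big[1-E_0(m)e^{-\gamma x}\big]+\lambda\big[1-E_0(m)+\gamma x\big].$$
Beyond $X$ we have $f^0_x\le g'(X)=b$, so $f\ge f^0$. Since $x<X$, it suffices to prove the claim for $f^0$.

Put $\zeta=(m'-m)/(1-m)$ and $y=x'-x\le1$. After division by $E_0(m)e^{-\gamma x}$, the first bracket has linearized increment $\gamma(\zeta+y)$ and actual increment
$$1-(1-\zeta)^\gamma e^{-\gamma y}\ge1-\frac{1-\gamma\zeta}{1+\gamma y}\ge\frac{\gamma(\zeta+y)}{1+\gamma}.$$
The second bracket is convex, and its gradient dominates that of the first. So $\beta^\circ=\lambda+\frac{1-\lambda}{1+\gamma}$ works. ∎

### C.4 Construction of $F_O$

We establish Properties 1–3 with whole-domain SPR at least any prescribed $\beta^-<\beta$. This suffices: by continuity of $\rho$, we can apply the construction with a slightly larger $\beta$ and with $\epsilon/2$ in place of $\epsilon$.

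**Hiding $O$ from large queries.** Let $M\ge1/((1-\gamma)b)$ be an integer. Define
$$B(m)=E_1(0)-E_1(m)-bm,\qquad \chi(x)=\min\Big\{1,\frac{(x-X)_+}{MX}\Big\},$$
$$G(m,x)=f(m,x)-\chi(x)B(m).$$
The function $B$ is convex and nondecreasing, with $B(0)=B'(0)=0$ and $B\le1$. For $x\ge X$,
$$G(m,x)=g(X)+b(m+x-X)+(1-\chi(x))B(m),\qquad b-\tfrac1M\le G_x\le b. \tag{12}$$
We use four facts.

**(i)** Each $G(\cdot,x)$ is a constant minus a nonnegative combination of the powers $(1-m)^p$ with $p\in\{\gamma,\theta,1\}$. Moreover, $G_m$ is nonincreasing in $x$. Both statements follow from (8) and (12), since $q'\le0$ and $B'\ge0$.

**(ii)** We have $G_x\ge\gamma b$ everywhere, and $G_x(m,x)\ge\gamma G_x(m,x')$ for $x\le x'$. The latter follows from concavity if $x'<X$, and from $G_x(m,x')\le b$ otherwise.

**(iii)** We have $\gamma(G(1,x)-G(0,x))\le G_x(0,x)\le G_m(0,x)$. For $x<X$, the three quantities are $\gamma(1-\omega\tau)$, $\gamma(1-\omega\tau)$, and $\gamma(1-(1-\beta)\tau)$. For $x\ge X$, the first is at most $\gamma(1-\omega)\le b$, and the other two equal $b$.

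**(iv)** Lemma 4 holds for $G$, with $\Lambda$ defined from $G$ and both constants reduced by $1/(M\gamma b)$. If $x<X$, passing from $f$ to $G$ leaves $\Lambda$ unchanged and reduces the increment by at most $(x'-x)/M$. If $x\ge X$, moving first in $m$ and then in $x$ gives an increment of at least $\Lambda-(x'-x)/M$. In both cases $x'-x\le\Lambda/(\gamma b)$ by (ii).

**The set function.** Let $h=X/\lceil Xk\rceil$, so that $\frac1{k+1}\le h\le\frac1k$. Define
$$F_O(S)=G(hI(S),hJ(S)),\qquad \phi(n)=G(0,hn).$$
This function is monotone and normalized. Property 2 follows from (12) with $C_0=2(M+1)X+1$.

For $n\le k$ we have $\phi(n)\le g(1)=\rho$. Also,
$$F_O(O)\ge G(h(k-r),0)\longrightarrow1-\eta^\gamma\qquad(k\to\infty).$$
So Property 3 holds for small $\eta$ and large $k$.

To check Property 1, take disjoint $L$ and $S\ne\emptyset$. Let $(m,x)$ be the point associated with $L$, and let $(m',x')=(m+n_1h,x+n_2h)$ be the point associated with $L\cup S$. Then $n_1+n_2=|S|$ and $m'\le1-\eta$. Write
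$$\Delta_1=G(m+h,x)-G(m,x),\qquad \Delta_2=G(m,x+h)-G(m,x),\qquad \Sigma=\sum_{j\in S}F_O(j\mid L).$$
There are two situations.

- If $|L\cap O|\ge r$, then $\Sigma=n_1\Delta_1+n_2\Delta_2$.
- If $|L\cap O|<r$, then $m=0$, $n_2\ge1$, and $\Sigma=(n_1+n_2)\Delta_2$.

**SBR.** By (ii), $G(m,x')-G(m,x)\le n_2\Delta_2/\gamma$. By convexity in $m$,
$$G(m',x')-G(m,x')\le n_1hZ,\qquad\text{where } Z=\frac{G(1,x')-G(m,x')}{1-m}.$$
In the first situation, (i) gives
$$\gamma hZ\le hG_m(m,x')\le hG_m(m,x)\le\Delta_1.$$
In the second, $x'\ge x+h$, so (i) and (iii) give
$$\gamma hZ\le\gamma\int_x^{x+h}\big(G(1,t)-G(0,t)\big)\,dt\le\Delta_2.$$
In either situation, $\gamma F_O(S\mid L)\le\Sigma$.

**SPR.** The points $X$ and $(M+1)X$ are multiples of $h$. Hence $G(m,\cdot)$ is concave on $[x,x+h]$, and $\Delta_2\le hG_x(m,x)$. If $n_1\ge1$, then $m+h\le1-\eta$, and (i) gives
$$\Delta_1\le hG_m(m+h,x)\le(1+h/\eta)\,hG_m(m,x).$$
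In the second situation, (iii) also gives $\Delta_2\le hG_m(0,x)$. Thus $\Sigma\le(1+h/\eta)\Lambda$ in both situations. By (iv),
$$F_O(S\mid L)\ge\frac{\beta-1/(M\gamma b)}{1+h/\eta}\,\Sigma.$$
If $|S|\le k$, then $x'-x\le1$, and the same bound holds with $\beta^\circ$ in place of $\beta$.

Choosing first $M$ and then $k$ large makes these two factors at least $\beta^-$ and $1/(1+\gamma)$, respectively. This proves Property 1 and completes the proof of Theorem 3. ∎
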